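# Random-Order Policy Iteration for Fully Actuated Many-Player Linear-Quadratic Stochastic Games with Nearly Uncorrelated Inputs and Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves convergence of policy iteration (PI) for a class of strongly coupled linear-quadratic stochastic differential games, under conditions on the data alone. In these games, a large number $N$ of players with bounded data act on a common state of fixed dimension. Together they fully actuate the drift and the controlled noise channels, their input matrices are nearly uncorrelated with their state weights, and the cross control weights are small. We show that a stabilizing feedback Nash equilibrium exists. If the updating player is drawn at random, sequential PI converges to it with high probability from an explicit set of initial profiles, at a rate per sweep that is independent of $N$. Under control-dependent noise, simultaneous PI has a spectral radius of order at least $\sqrt N$ at the same equilibrium. If, in addition, the cross weights vanish and the correlation is $O(N^{-1/2})$, most fixed update orders have spectral radius at least $1-O(1/N)$. Without control-dependent noise, these two spectral radii tend instead to $1$ and to a universal constant $0.216\ldots$. An example is given in which the random order converges although almost every fixed order is unstable.

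**Index Terms.** Differential games, multiplicative noise, Nash equilibrium, policy iteration, randomized algorithms, Riccati equations.

## I. Introduction

In a linear-quadratic (LQ) differential game, several players steer one linear system and each minimizes a quadratic cost of its own. The feedback Nash equilibria solve coupled algebraic Riccati equations [3]. Policy iteration (PI) is a standard method for these equations [4]–[6]. It is also a natural model of learning, because no player needs to know the costs of the others. Whether PI converges in a given game is, however, rarely known before it is run.

Handwerker et al. [1] developed sequential PI for games with state- and control-dependent noise. They proved that each player-wise update preserves mean-square stability, gave a homotopy initialization, and computed the derivative of the iteration at an equilibrium. They also found that the update order can decide local convergence. The coupled-improvement variant of [2] converges locally near the stabilizability limit, and a local theory for policy gradients is given in [7]. These convergence results presuppose an equilibrium and a starting point close to it. Guarantees that can be checked in advance have relied on weak coupling [8], on a finite horizon with enough additive noise [9], or on exact or approximate potential structure [10].

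Two questions thus remain. Does PI converge in a typical strongly coupled game? And which update order should be used? We answer both for many players acting on one plant, under the conditions listed below. Unlike in the mean-field setting [11], the players have no states of their own, and their inputs are not scaled down as $N$ grows.

Order effects have precedents in static problems. Simultaneous best responses are unstable in Cournot markets with many firms [12]. In large random finite games, a cyclic order rarely finds a pure equilibrium, whereas a random order does much better [13]. Cyclic coordinate descent can be far slower than its randomized versions [14], [15]. Our proof uses the approximation of random revision processes by differential equations [16] and a separation of time scales [17]. The step specific to LQ games is that the limiting matrix differential equation can be solved exactly, through a family of single-player Riccati equations.

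We assume that $N$ is large for the given state dimension and that the data are bounded. The players must jointly have full actuation, their input matrices must be nearly uncorrelated with their state weights, and the cross control weights must be small (Assumption 1). For this class, the contributions are:

1. A proof that a stabilizing equilibrium exists and that random-order PI converges to it with high probability, from an explicit set of profiles that need not be close to it. The number of sweeps needed for a given accuracy is independent of $N$.
2. A comparison with deterministic schemes. Under control-dependent noise, simultaneous PI is unstable, while coupled improvement has a spectral radius near one. For zero cross weights and correlation $O(N^{-1/2})$, most fixed orders are slower than the random order by a factor of order at least $N$ under such noise, and have a rate near $0.216$ without it.
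3. A proof that the homotopy of [1] with bounded weights, and also a closed-form profile, provide admissible starting points.

**Notation:** We write $|\cdot|$ for the Frobenius norm, $\|\cdot\|$ for operator norms, $\rho$ for the spectral radius and $\mathcal D$ for the Fréchet derivative. The average over the players is $\langle a_i\rangle:=N^{-1}\sum_i a_i$, and $|e|_N:=\langle|e_i|^2\rangle^{1/2}$. The set of real $n\times n$ matrices whose eigenvalues have positive real parts is $\mathbb H$. For $g\in\mathbb H$, the operator $\mathcal L_g(X):=g^\top X+Xg$ is invertible. A *sweep* consists of $N$ player-wise updates.

## II. Problem Formulation

The players $i\in\mathcal I=\{1,\dots,N\}$ apply inputs $u_i\in\mathbb R^{m_i}$ to the system

$$dx=\Big(Ax+\sum_iB_iu_i\Big)dt+\Big(Cx+\sum_iD_iu_i\Big)dW,\tag{1}$$

where $x\in\mathbb R^n$ and $W$ is a scalar Brownian motion. The cost of player $i$ is

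$$J_i=\mathbb E\int_0^\infty\Big(x^\top Q_ix+\sum_ju_j^\top R_{ij}u_j\Big)dt,\tag{2}$$

with $Q_i\succ0$, $R_{ii}\succ0$ and $R_{ij}\succeq0$. For $u_i=-K_ix$, put $A_{\rm cl}=A-\sum_iB_iK_i$ and $C_{\rm cl}=C-\sum_iD_iK_i$. Let $\mathcal K_{\rm MSS}$ be the set of profiles $K$ with a mean-square stable closed loop. An *equilibrium* is a profile in $\mathcal K_{\rm MSS}$ at which no player can lower its cost, for any initial state, by changing to another stabilizing gain.

For $K\in\mathcal K_{\rm MSS}$, the value matrix $P_i$ and the improved gain of player $i$ are given by

$$A_{\rm cl}^\top P_i+P_iA_{\rm cl}+C_{\rm cl}^\top P_iC_{\rm cl}+Q_i+\sum_jK_j^\top R_{ij}K_j=0,\tag{3}$$

$$\mathcal U_i(K)=(R_{ii}+D_i^\top P_iD_i)^{-1}\big(B_i^\top P_i+D_i^\top P_i(C_{\rm cl}+D_iK_i)\big).\tag{4}$$

We use three facts from [1].

- **(F1)** Replacing one gain $K_i$ by $\mathcal U_i(K)$ keeps the profile in $\mathcal K_{\rm MSS}$ [1, Thm. 1].
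- **(F2)** A profile $K\in\mathcal K_{\rm MSS}$ is an equilibrium if and only if $\mathcal U_i(K)=K_i$ for all $i$ [1, Prop. 1].
- **(F3)** At an equilibrium, the derivative of $\mathcal U_i$ with respect to $K_i$ vanishes [1, proof of Cor. 1].

Let $V\in\mathbb R^{n\times r}$ have orthonormal columns whose span contains the range of every $D_i$. The case $r=0$ is that of no control-dependent noise, and all objects with a dimension $r$ are then omitted. Define

$$E_i:=V^\top D_i,\qquad H_i:=\begin{bmatrix}B_i\\E_i\end{bmatrix}.$$

**Assumption 1 (Many-player class).** There are $M\ge1$ and $\delta\ge0$ such that the following hold.

- **(A1)** The numbers $m_i,\|A\|,\|C\|,\|B_i\|,\|D_i\|$ are at most $M$, and the eigenvalues of $Q_i$ and $R_{ii}$ lie in $[M^{-1},M]$.
- **(A2)** There are symmetric matrices $\Sigma$ and $Q$, with eigenvalues in $[M^{-1},M]$, such that
$$\big\|\langle H_iR_{ii}^{-1}H_i^\top\otimes Q_i\rangle-\Sigma\otimes Q\big\|\le\delta .$$
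- **(A3)** $\|R_{ij}\|\le\delta$ for $i\ne j$.

**Remark 1 (Scope).** The condition $\Sigma\succ0$ expresses full actuation by the players together. Each of them may have a single input, and the plant may be unstable. The product form in (A2) is exact if the $Q_i$ are multiples of one matrix. It holds with an error of order $N^{-1/2}$ if inputs and state weights are drawn independently (Section VII).

Some bound on the cross weights is necessary. Take $n=1$, $A=C=D_i=0$, $B_i=Q_i=R_{ii}=1$ and $R_{ij}=3$ for $i\neq j$. At an equilibrium $P_i=K_i$, and summing (3) gives $2(\sum_iK_i)^2=N+(3N-2)\sum_iK_i^2$. For $N\ge2$ this contradicts the Cauchy–Schwarz inequality.

Assumption 1 is in force throughout, and we write

$$h:=N^{-1/2},\qquad\varepsilon:=h+\delta.$$

The initial profiles are taken from the sets

$$\mathcal K_L:=\Big\{K:\ \max_i\|K_i\|\le Lh,\quad\|C_{\rm cl}\|\le L,\quad\operatorname{Re}\operatorname{spec}(A_{\rm cl})\le-\frac1{Lh}\Big\},\tag{5}$$

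where $L\ge1$ is arbitrary but fixed. These conditions prescribe only the orders of magnitude that occur at the equilibrium.

The letter $c$, and the constants in $O(\cdot)$, denote positive numbers that depend only on $n$, $M$ and the fixed parameters of the statement at hand. They never depend on $N$ or $\delta$. "For small $\varepsilon$" means for $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ has the same dependence.

**Problem 1.** Show that an equilibrium exists, and find an update order under which PI reaches it from $\mathcal K_L$ at a rate independent of $N$.

**Problem 2.** Determine how simultaneous updates and fixed update orders behave at this equilibrium.

**Problem 3.** Construct a profile in $\mathcal K_L$ from the data, with $L$ independent of $N$.

## III. Random-Order Policy Iteration

We keep the player-wise update of [1] and change only the order.

> **Algorithm 1: Random-order policy iteration**
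>
> Given $K^0\in\mathcal K_{\rm MSS}$, repeat for $t=0,1,2,\dots$
>
> 1. Draw $i$ uniformly from $\mathcal I$, independently of the past.
> 2. Solve (3) for $P_i$ at $K^t$.
> 3. Set $K_i^{t+1}=\mathcal U_i(K^t)$, and $K_j^{t+1}=K_j^t$ for $j\ne i$.

By (F1), every iterate is stabilizing, whatever the outcome of the draws.

### A. Aggregate Representation

Replacing $u_i$ by $R_{ii}^{1/2}u_i$ commutes with the updates, leaves (A2) unchanged and alters the other bounds by constant factors. In all proofs we therefore take $R_{ii}=I$.

Partition $\Sigma$ according to $H_i$, with diagonal blocks $\Sigma_B,\Sigma_D$ and upper right block $\Sigma_{BD}$. Put

$$\Lambda:=\Sigma_{BD}\Sigma_D^{-1},\qquad S:=\Sigma_B-\Lambda\Sigma_D\Lambda^\top\succeq M^{-1}I,\qquad F_i:=B_i-\Lambda E_i.$$

The scaled gains $k_i:=K_i/h$ have the *aggregates*

$$g:=\langle F_ik_i\rangle,\qquad z:=-h^{-1}\langle E_ik_i\rangle,\tag{6}$$

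in terms of which

$$A_{\rm cl}=A+\Lambda z-h^{-1}g,\qquad C_{\rm cl}=C+Vz.\tag{7}$$

Write $P_i=h\hat Y_i$, $\mathcal U_i=hU_i$ and $Z_i:=h^2\sum_jk_j^\top R_{ij}k_j$. Then (3) and (4) become

$$\mathcal L_g(\hat Y_i)-h\big[(A+\Lambda z)^\top\hat Y_i+\hat Y_i(A+\Lambda z)+(C+Vz)^\top\hat Y_i(C+Vz)\big]=Q_i+Z_i,\tag{8}$$

$$(I+hD_i^\top\hat Y_iD_i)U_i=B_i^\top\hat Y_i+D_i^\top\hat Y_i(C+Vz+hD_ik_i).\tag{9}$$

These equations define $\hat Y_i$ and $U_i$ also when $g,z,k$ are treated as independent variables. Their leading terms are

$$Y_i(g):=\mathcal L_g^{-1}(Q_i),\qquad\varphi_i(g,z):=B_i^\top Y_i(g)+D_i^\top Y_i(g)(C+Vz).$$

With $Y=Y(g):=\mathcal L_g^{-1}(Q)$, define also

$$\Xi(g):=\Sigma_DV^\top YV,\qquad\bar z(g):=-(V^\top YV)^{-1}(\Lambda^\top Y+V^\top YC).$$

**Lemma 1 (Leading-order update).** Fix a compact set $\mathcal G\subset\mathbb H$ and $b\ge1$. For small $\varepsilon$, the following hold whenever $g\in\mathcal G$, $|z|\le b$ and $\max_j|k_j|\le b$.

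(i) Equations (8)–(9) have unique solutions, and $\hat Y_i\succ0$. If (6) holds, then $hk\in\mathcal K_{\rm MSS}$.

(ii) The differences $\hat Y_i-Y_i(g)$ and $U_i-\varphi_i(g,z)$ are $O(\varepsilon)$. Their derivatives with respect to $(g,z,k)$ in a direction $(u,v,e)$ are bounded by $c\varepsilon(|u|+|v|+|e_i|+|e|_N)$. If $R_{ij}=0$ for all $i\ne j$, then $\varepsilon$ may be replaced by $h$ in these bounds.

(iii) Up to errors that are $O(\delta)$ together with their first derivatives,

$$\langle F_i\varphi_i\rangle=SY(g),\qquad\langle E_i\varphi_i\rangle=\Xi(g)\big(z-\bar z(g)\big).\tag{10}$$

*Proof.* The inverse of $\mathcal L_g$ is bounded on $\mathcal G$. Hence $\hat Y_i$ and $U_i$ are smooth functions of $(g,z,Z_i,hk_i,h)$ and of the bounded data, near the compact set on which the last three arguments vanish. On that set they equal $Y_i(g)$ and $\varphi_i(g,z)$. By (A3), $Z_i=O(h^2+\delta)$ and $|\mathcal DZ_i[e]|\le c(h^2|e_i|+\delta|e|_N)$. The terms with $\delta$ are absent for zero cross weights. This proves (ii).

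Since $Y_i(g)\succeq c^{-1}I$ on $\mathcal G$, we have $\hat Y_i\succ0$. If (6) holds, then (8) is a strict Lyapunov inequality for the closed loop, which proves (i).

Finally, $\varphi_i=H_i^\top T_{g,z}(Q_i)$, where the linear map $T_{g,z}$ stacks $\mathcal L_g^{-1}(\cdot)$ and $V^\top\mathcal L_g^{-1}(\cdot)(C+Vz)$. Thus $\langle H_i\varphi_i\rangle$ is a linear function of the tensor in (A2), with coefficients smooth in $(g,z)$. It therefore equals $\Sigma T_{g,z}(Q)+O(\delta)$, also after differentiation. Now use $F_i=[I,\,-\Lambda]H_i$ and $E_i=[0,\,I]H_i$, together with $[I,\,-\Lambda]\Sigma=[S,\,0]$ and $[0,\,I]\Sigma=\Sigma_D[\Lambda^\top,\,I]$. ∎

### B. The Limit Flow

The first expression in (10) does not involve $z$. With time $\sigma$ measured in sweeps, $g$ will therefore follow

$$\dot g=SY(g)-g.\tag{11}$$

Let $Y^\circ\succ0$ be the solution of $2Y^\circ SY^\circ=Q$, and put

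$$g^\circ:=SY^\circ,\qquad z^\circ:=\bar z(g^\circ),\qquad\Xi^\circ:=\Xi(g^\circ).$$

Then $g^\circ\in\mathbb H$ and $Y(g^\circ)=Y^\circ$. The matrix $\Xi^\circ$ is similar, through $\Sigma_D^{1/2}$, to a symmetric matrix with eigenvalues in $[c^{-1},c]$.

**Lemma 2 (Exact solution of the limit flow).** For every $g_0\in\mathbb H$, the solution $\psi_\sigma(g_0)$ of (11) exists in $\mathbb H$ for all $\sigma\ge0$. Solutions starting in a compact subset of $\mathbb H$ remain in a compact subset of $\mathbb H$ and converge uniformly to $g^\circ$. Both statements are uniform in the admissible $\Sigma$ and $Q$. The linearization at $g^\circ$ is $-I-\Theta$, where

$$\Theta[u]:=S\mathcal L_{g^\circ}^{-1}(u^\top Y^\circ+Y^\circ u)$$

is a nonzero projection.

*Proof.* For $s\in[0,1]$, consider the algebraic Riccati equation

$$s(g_0^\top X+Xg_0)+XSX=\tfrac12(1-s^2)Q.\tag{12}$$

It has a unique symmetric solution $X_s$ with $sg_0+SX_s\in\mathbb H$. For $s<1$ this is the stabilizing solution of a regulator problem with positive definite weights and full actuation [18]. For $s=1$ it is $X_1=0$. The derivative of (12) in $X$ is an invertible Lyapunov operator, so $X_s$ is smooth in $(s,g_0,S,Q)$.

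Put $s=e^{-\sigma}$, $\tilde X:=e^\sigma X_s$ and $g:=e^{-\sigma}(g_0+S\tilde X)$. Then (12) reads

$$g_0^\top\tilde X+\tilde Xg_0+\tilde XS\tilde X=\tfrac12(e^{2\sigma}-1)Q.$$

Differentiation gives $e^\sigma\mathcal L_g(\dot{\tilde X})=e^{2\sigma}Q$. Hence $\frac{d}{d\sigma}(e^\sigma g)=e^\sigma SY(g)$, which is (11). We have shown that

$$\psi_\sigma(g_0)=sg_0+SX_s,\qquad s=e^{-\sigma}.$$

The right-hand side is continuous in $(s,g_0,S,Q)$ for $s\in[0,1]$, takes values in $\mathbb H$, and equals $g^\circ$ at $s=0$. Compactness gives the uniform statements.

Differentiating $\mathcal L_g(Y)=Q$ gives $S\,\mathcal DY(g^\circ)=-\Theta$. Every $\Theta[u]$ has the form $SX$ with $X$ symmetric. For $u=SX$ we have $u^\top Y^\circ+Y^\circ u=\mathcal L_{g^\circ}(X)$, and so $\Theta[u]=u$. ∎

### C. Existence of the Equilibrium

Fix $\eta_0>0$, depending only on $n$ and $M$, such that all the balls $\{|g-g^\circ|\le\eta_0\}$ lie in one compact subset of $\mathbb H$. Let $b_0-1$ be a uniform bound for $|\varphi_i(g,z)|+|z|$ on $\{|g-g^\circ|\le\eta_0,\ |z-z^\circ|\le\eta_0\}$.

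**Proposition 1 (Existence).** For small $\varepsilon$, the game has an equilibrium $K^\star=hk^\star$ with $\max_i|k_i^\star|\le b_0$ and

$$|g^\star-g^\circ|+|z^\star-z^\circ|=O(\varepsilon),\qquad P_i^\star=h\big(Y_i(g^\circ)+O(\varepsilon)\big).\tag{13}$$

In particular, $K^\star\in\mathcal K_{L_0}$ for some $L_0=L_0(n,M)$.

*Proof.* Treat $(g,z,k)$ as independent variables, and define

$$k_i'=U_i(g,z,k),\quad g'=g+(I+\Theta)^{-1}\big(\langle F_ik_i'\rangle-g\big),\quad z'=z-(\Xi^\circ)^{-1}\big(\langle E_ik_i'\rangle+hz\big).$$

Let $\ell-1$ be a Lipschitz constant of $\bar z$ on $\{|g-g^\circ|\le\eta_0\}$. For $0<\mu\le\eta_0/\ell$, consider the compact convex set

$$|g-g^\circ|\le\mu,\qquad|z-z^\circ|\le\ell\mu,\qquad\max_i|k_i|\le b_0.$$

On this set, Lemmas 1 and 2 give $|k_i'|\le b_0$ and

$$|g'-g^\circ|\le c_0(\mu^2+\varepsilon),\qquad|z'-\bar z(g)|\le c_0(\mu^2+\varepsilon).$$

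For $\mu=2c_0\varepsilon$ and small $\varepsilon$, the set is therefore mapped into itself. Brouwer's theorem yields a fixed point, which satisfies (6) and $U_i=k_i$ for all $i$. By Lemma 1(i) and (F2), it is an equilibrium. The remaining claims follow from Lemma 1(ii) and (7). ∎

## IV. Convergence of Random-Order Policy Iteration

We first show that the aggregates approach $(g^\circ,z^\circ)$ and stay near it for a long time. We then show that the whole profile contracts in that region. Below, $\mathbb E_t$ is the expectation given the first $t$ draws, and $\Delta$ is the change caused by the next update.

### A. Approach of the Aggregates

**Lemma 3 (Tracking).** Fix $L\geq1$. There is $b\ge b_0$ with the following property. For every $\eta>0$ there is an integer $T\geq1$ such that, for small $\varepsilon$ and every $K^0\in\mathcal K_L$, we have $K^0\in\mathcal K_{\rm MSS}$ and, with probability at least $1-\frac12\exp(-N^{1/5})$,

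$$\max_i|k_i^t|\le b\quad(0\le t\le N^2),\qquad|g^t-g^\circ|+|z^t-z^\circ|\le\eta\quad(TN\le t\le N^2).$$

*Proof.* (Localization) By (5) and (7), $g^0$ and $z^0$ are bounded and $g^0=-hA_{\rm cl}+O(h)$. For small $\varepsilon$, $g^0$ therefore lies in a fixed compact set $\mathcal G_0\subset\mathbb H$, and $K^0$ is stabilizing by Lemma 1(i). Enlarge $\mathcal G_0$ to contain the $\eta_0$-ball about $g^\circ$. By Lemma 2, some compact set $\mathcal G\subset\mathbb H$ contains a neighborhood of fixed width $\eta_1>0$ of all trajectories starting in $\mathcal G_0$.

Put $y:=z-\bar z(g)$ and $w:=\operatorname{tr}(y^\top\Sigma_D^{-1}y)$, and let $\bar w$ be a uniform bound for $w^0$. Let $\tau$ be the first $t$ with $g^t\notin\mathcal G$ or $w^t>\bar w+1$. Choose $b\ge b_0$ that bounds the initial $|k_i|$ and exceeds $1+|z|+|\varphi_i(g,z)|$ on $\{g\in\mathcal G,\ w\le\bar w+1\}$. By Lemma 1(ii) and induction, $\max_i|k_i^t|\le b$ for $t\le\tau$.

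If player $i$ is drawn, then

$$\Delta g=h^2F_i(U_i-k_i),\qquad\Delta z=-hE_i(U_i-k_i).\tag{14}$$

For $t<\tau$ these increments are $O(h^2)$ and $O(h)$, respectively. By (6) and Lemma 1,

$$\mathbb E_t\Delta g=h^2\big(SY(g)-g+O(\varepsilon)\big),\qquad\mathbb E_t\Delta z=-h\big(\Xi(g)y+O(\varepsilon)\big).\tag{15}$$

(Fast variable) We have $\Delta y=\Delta z+O(h^2)$, and $\Sigma_D^{-1}\Xi(g)=V^\top Y(g)V$ is uniformly positive definite on $\mathcal G$. Hence there is $a>0$ such that, for $t<\tau$,

$$w^{t+1}\le(1-ah)w^t+ch\varepsilon+\nu^{t+1},$$

where $\nu^{t+1}:=\Delta w-\mathbb E_t\Delta w=O(h)$. Set $\nu^{t+1}=0$ for $t\ge\tau$. For fixed $t$, the terms of $\sum_{s\le t}(1-ah)^{t-s}\nu^s$ are martingale differences whose squared bounds sum to $O(h)$. By the Azuma–Hoeffding inequality, this sum exceeds $h^{1/4}$ with probability at most $\exp(-N^{1/4}/c)$. Outside the union of these events,

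$$w^t\le(1-ah)^t\bar w+c\varepsilon+h^{1/4},\qquad t\le\min(\tau,N^2).\tag{16}$$

(Slow variable) Let $0<\eta'\le\min(\eta_0/2,\eta_1)$. Choose $T$ such that $|\psi_\sigma(g)-g^\circ|\le\eta'$ for all $\sigma\ge T$ and $g\in\mathcal G_0$. Consider the martingale part of $g$, stopped at $\tau$. Over at most $2TN$ steps, its squared increment bounds sum to $O(Th^2)$. It therefore changes by more than $h^{1/2}$ with probability at most $c\exp(-\sqrt N/(cT))$. Exclude these events for all such windows in $[0,N^2]$.

The vector field (11) is Lipschitz on $\mathcal G$. If $s<\tau$ and $g^s\in\mathcal G_0$, then (15) and the discrete Gronwall inequality give, for small $\varepsilon$,

$$|g^t-\psi_{(t-s)/N}(g^s)|\le c_T(\varepsilon+h^{1/2})<\eta',\qquad s\le t\le\min(\tau,s+2TN,N^2).$$

Apply this successively with $s=0,TN,2TN,\dots$. Up to time $\min(\tau,N^2)$, it shows that $g^t\in\mathcal G$, and that $|g^t-g^\circ|\le2\eta'\le\eta_0$ once $t\ge TN$. In particular, each new starting point lies in $\mathcal G_0$. Together with (16), this rules out $\tau\le N^2$.

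For $t\ge TN$, the right-hand side of (16) tends to zero with $\varepsilon$. Since $\bar z$ is Lipschitz near $g^\circ$, the claimed bound follows for small $\eta'$. The excluded events have total probability at most $cN^4\exp(-N^{1/4}/c)$, which is below $\frac12\exp(-N^{1/5})$ for small $\varepsilon$. ∎

### B. Contraction of the Profile

Write $e:=k-k^\star$, $u:=g-g^\star$, $v:=z-z^\star$, and

$$\mathcal N_\eta:=\{k:\ \max_i|k_i|\le b,\ \ |u|+|v|\le\eta\}.$$

The individual errors $e_i$ need not be small in $\mathcal N_\eta$. We use the Euclidean norms given by

$$|u|_*^2:=|\Theta u|^2+|u-\Theta u|^2,\qquad|v|_D^2:=\operatorname{tr}(v^\top\Sigma_D^{-1}v).$$

**Lemma 4 (Mean-square contraction).** Fix $\alpha\in(0,1)$. There are constants $\kappa_1,\kappa_2>0$ and $\eta\in(0,\eta_0/2]$ such that, for small $\varepsilon$,

$$\mathcal V(k):=|e|_N^2+\kappa_1h|v|_D^2+\kappa_2|u|_*^2$$

satisfies $\mathbb E_t\mathcal V(k^{t+1})\le(1-\alpha/N)\mathcal V(k^t)$ whenever $k^t\in\mathcal N_\eta$.

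*Proof.* Put $f_i:=U_i-k_i^\star$ and $d:=|u|+|v|+|e|_N$. Integrating the derivative bounds of Lemma 1 along the segment from $k^\star$ to $k$ gives

$$\begin{aligned}|f|_N^2&\le c_1(|u|^2+|v|^2)+O(\varepsilon d^2),\\ \langle F_if_i\rangle&=-\Theta u+O((\eta+\varepsilon)d),\\ \langle E_if_i\rangle&=\Xi^\circ\big(v-\mathcal D\bar z(g^\circ)[u]\big)+O((\eta+\varepsilon)d).\end{aligned}$$

If player $i$ is drawn, $e_i$ is replaced by $f_i$. We use (14) and the identities $\langle F_ie_i\rangle=u$ and $\langle E_ie_i\rangle=-hv$. Since $\Theta$ is an orthogonal projection for $|\cdot|_*$ and $\Sigma_D^{-1}\Xi^\circ\succeq c^{-1}I$, we obtain

$$\begin{aligned}N\,\mathbb E_t\Delta|e|_N^2&=|f|_N^2-|e|_N^2,\\ N\,\mathbb E_t\Delta|u|_*^2&\le-2|u|_*^2+O((\eta+\varepsilon)d^2),\\ N\,\mathbb E_t\Delta\big(h|v|_D^2\big)&\le-a_1|v|^2+c_2|u|^2+O((\eta+\varepsilon)d^2).\end{aligned}$$

The squared increments contribute $O(h^2d^2)$ to the second line and $O(hd^2)$ to the third. The cross term in the third line was split by Young's inequality. The constants $a_1,c_1,c_2>0$ do not depend on $\eta$.

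Choose $\kappa_1=(c_1+1)/a_1$, and then $\kappa_2\ge1$ such that $\kappa_2|u|_*^2\ge(c_1+\kappa_1c_2)|u|^2$ for all $u$. Adding the three lines with these weights gives

$$N\,\mathbb E_t\Delta\mathcal V\le-\big(1-c(\eta+\varepsilon)\big)\big(|e|_N^2+|v|^2+\kappa_2|u|_*^2\big).$$

For small $\eta$ and $\varepsilon$, the first factor is at least $\alpha$ and the second is at least $\mathcal V$. ∎

### C. Main Result

**Theorem 1 (Convergence under random order).** For all $n$, $M$, $L\ge L_0$ and $\alpha\in(0,1)$, there are $\varepsilon_0,c>0$ with the following property. Suppose that Assumption 1 holds with $N^{-1/2}+\delta\le\varepsilon_0$. Then $\mathcal K_L$ contains exactly one equilibrium $K^\star$. For every $K^0\in\mathcal K_L$ and every $p\in[\exp(-N^{1/5}),1)$, the iterates of Algorithm 1 satisfy, with probability at least $1-p$,

$$\sum_{i\in\mathcal I}|K_i^t-K_i^\star|^2\le\frac cp\,e^{-\alpha t/N}\qquad\text{for all }t\ge0.\tag{17}$$

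*Proof.* Take $K^\star$ from Proposition 1, $b$ from Lemma 3 and $\eta$ from Lemma 4. Apply Lemma 3 with $\eta/2$, and put $t_0:=TN$. Let $\tau$ be the first $t\ge t_0$ with $k^t\notin\mathcal N_\eta$. By (13), with probability at least $1-p/2$ we have $\tau>N^2$, and all scaled gains are bounded by $b$ up to time $N^2$.

On the event $\{k^{t_0}\in\mathcal N_\eta\}$, Lemma 4 shows that

$$(1-\alpha/N)^{-(t\wedge\tau-t_0)}\,\mathcal V(k^{t\wedge\tau}),\qquad t\ge t_0,$$

is a nonnegative supermartingale with initial value at most $c$. By the maximal inequality, outside a further event of probability at most $p/2$,

$$\mathcal V(k^t)\le\frac{2c}p\,e^{-\alpha(t-t_0)/N},\qquad t_0\le t\le\tau.\tag{18}$$

Suppose that $N^2<\tau<\infty$. Then (18) gives, at time $\tau$,

$$(|u|+|v|)^2\le c\sqrt N\exp\big(N^{1/5}-\alpha(N-T)\big)<\eta^2.$$

The last update was made from $\mathcal N_\eta$, so the new scaled gain has norm at most $b_0\le b$. Hence $k^\tau\in\mathcal N_\eta$, a contradiction. Thus $\tau=\infty$.

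The left-hand side of (17) equals $|e|_N^2$. It is at most $\mathcal V$ for $t\ge t_0$ and at most $4b^2$ before, which proves (17). Finally, an equilibrium in $\mathcal K_L$ is fixed by every update, so (17) forces it to equal $K^\star$. ∎

Theorem 1 solves Problem 1. By (6) and (13), $\sum_i|K_i^\star|^2$ lies between two positive constants, so (17) bounds a relative error. A relative accuracy $\theta\in(0,1)$ is reached after $O\big(N(1+\log\frac1{p\theta})\big)$ solutions of $n\times n$ generalized Lyapunov equations.

## V. Effects of the Update Order

We now study the deterministic schemes at $K^\star$. Let $\mathcal T_{\rm dec}=(\mathcal U_i)_i$ be the simultaneous, or decoupled, map. Let $\mathcal T_{\rm seq}^\pi$ be one sweep in the fixed order $\pi$ [1]. The coupled-improvement map $\mathcal T_{\rm CI}$ of [2] evaluates all $P_i$ at $K$ and then solves

$$R_{ii}K_i^+=B_i^\top P_i+D_i^\top P_iC_{\rm cl}(K^+),\qquad i\in\mathcal I.\tag{19}$$

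For $r=0$ it coincides with $\mathcal T_{\rm dec}$. The spectral radii of the three derivatives at $K^\star$ are denoted by $\rho_{\rm dec}$, $\rho_{\rm seq}^\pi$ and $\rho_{\rm CI}$.

### A. Simultaneous Updates

**Theorem 2 (Simultaneous schemes).** Under Assumption 1 and for small $\varepsilon$, the following hold.

(i) If $r\ge1$, then $\rho_{\rm dec}\ge\sqrt N/c$.

(ii) The map $\mathcal T_{\rm CI}$ is well defined near $K^\star$. Its derivative has an eigenvalue within $c\varepsilon$ of $-1$, and all its eigenvalues of modulus at least $1/2$ lie there. Hence $|\rho_{\rm CI}-1|\le c\varepsilon$.

*Proof.* (i) Define $\mathcal Qe:=-\langle E_ie_i\rangle$ and $\mathcal Pv:=(D_i^\top Y_i(g^\star)Vv)_i$. Both maps are uniformly bounded for the norm $|\cdot|_N$. By (6) and Lemma 1,

$$h\,\mathcal D\mathcal T_{\rm dec}(K^\star)=\mathcal P\mathcal Q+O(\varepsilon),\qquad\mathcal Q\mathcal P=-\Xi^\circ+O(\varepsilon),$$

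where $\Xi^\circ$ acts by left multiplication. Take a fixed circle in the open left half-plane that encloses the spectrum of $-\Xi^\circ$ with a fixed margin. On this circle, the resolvent

$$(\lambda-\mathcal P\mathcal Q)^{-1}=\lambda^{-1}\big(I+\mathcal P(\lambda-\mathcal Q\mathcal P)^{-1}\mathcal Q\big)$$

is uniformly bounded. The circle encloses eigenvalues of $\mathcal P\mathcal Q$, and a perturbation of size $O(\varepsilon)$ cannot move them across it. Thus $h\rho_{\rm dec}\ge1/c$.

(ii) In scaled variables, (19) reads

$$k_i^+=B_i^\top\hat Y_i+D_i^\top\hat Y_i(C+Vz^+),\qquad hz^+=-\langle E_ik_i^+\rangle.$$

Eliminating $k^+$ leaves a linear equation for $z^+$ with the invertible coefficient $\Xi^\circ+O(\varepsilon)$. Now linearize, treating $(u,v,e)$ as independent and using the norm $d=|u|+|v|+|e|_N$. Up to errors $O(\varepsilon d)$, Lemma 1 gives

$$v^+=\mathcal D\bar z(g^\circ)[u],\qquad e^+=\big(\mathcal D\varphi_i(g^\circ,z^\circ)[u,v^+]\big)_i,\qquad u^+=-\Theta u.$$

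The unperturbed map depends only on $u$, and its only nonzero eigenvalue is $-1$. Since $\Theta$ is a projection, its resolvent is bounded by $c(1+|\lambda+1|^{-1})$ for $|\lambda|\ge1/2$. The perturbed map therefore has the stated spectral properties. Its range consists of triples that satisfy the linearization of (6), and on these triples it acts as $\mathcal D\mathcal T_{\rm CI}(K^\star)$. The two maps thus have the same nonzero eigenvalues. ∎

For $r\ge1$ and large $N$, part (i) shows that the derivative of $\mathcal T_{\rm dec}$ is expansive in every norm. The games covered by Theorem 1 then lie outside the block-norm criteria of [1].

### B. Fixed Orders

In this subsection, $R_{ij}=0$ for $i\ne j$. Then $U_i$ depends on the other players only through $(g,z)$. Let $\mathcal F_i$ be its partial derivative with respect to $(g,z)$ at the equilibrium, and let $\mathcal E_ie_i:=(h^2F_ie_i,-hE_ie_i)$. The products

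$$\mathcal W_i:=\mathcal E_i\mathcal F_i=\operatorname{diag}(h^2I,hI)\,G_i$$

act on the pairs $(u,v)$, a space whose dimension does not depend on $N$. The operators $G_i$ are uniformly bounded. By Lemma 1, the blocks of $G:=\langle G_i\rangle$ satisfy

$$G_{11}=-\Theta+O(\varepsilon),\qquad G_{12}=O(\varepsilon),\qquad G_{22}=-\Xi^\star+O(h),\tag{20}$$

where

$$\Xi^\star:=h\sum_iV^\top D_iR_{ii}^{-1}D_i^\top P_i^\star V=\Xi^\circ+O(\varepsilon).\tag{21}$$

For complex $\zeta$ with $|\zeta|\le5$ and small $\varepsilon$, define $\Psi_0:=I$ and

$$\Psi_j:=\Psi_{j-1}+(1-\zeta)\,\mathcal W_{\pi(j)}\big(I+\zeta\mathcal W_{\pi(j)}\big)^{-1}\Psi_{j-1}.\tag{22}$$

**Lemma 5 (Reduced eigenvalue problem).** Let $0<|\zeta|\le5$ and $\zeta\ne1$. Then $\lambda=1/\zeta$ is an eigenvalue of $\mathcal D\mathcal T_{\rm seq}^\pi(K^\star)$ if and only if $I-\zeta\Psi_N$ is singular.

*Proof.* Relabel the players so that $\pi$ is the identity. By (F3), the eigenvalue equation is

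$$\lambda e_j=\mathcal F_jy_j,\qquad y_j=\lambda\sum_{l<j}\mathcal E_le_l+\sum_{l>j}\mathcal E_le_l.\tag{23}$$

Given a solution $e\ne0$, put $x_j:=\lambda\sum_{l\le j}\mathcal E_le_l+\sum_{l>j}\mathcal E_le_l$. Then

$$x_{j-1}=(I+\zeta\mathcal W_j)y_j,\qquad x_j=(I+\mathcal W_j)y_j.\tag{24}$$

Hence $\Psi_Nx_0=x_N=\lambda x_0$. Moreover $x_0\ne0$, since otherwise (24) gives $y_j=0$ for all $j$ and thus $e=0$.

Conversely, let $\Psi_Nx_0=\lambda x_0$ with $x_0\ne0$. Define $x_j$ and $y_j$ by (24), and put $e_j:=\zeta\mathcal F_jy_j$. Then $x_j-x_{j-1}=(\lambda-1)\mathcal E_je_j$. Summing over $j$ and using $\lambda\ne1$ gives $x_0=\sum_j\mathcal E_je_j$. Thus $e\ne0$, and $y_j=x_{j-1}-\mathcal E_je_j$ satisfies (23). ∎

**Lemma 6 (Averaging along most orders).** Fix $q\in(0,1)$. For all but a fraction $q$ of the orders $\pi$, every operator sequence with $X_l=O(1)$ and $X_l-X_{l-1}=O(1/N)$ satisfies

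$$\frac1N\sum_{l\le j}(G_{\pi(l)}-G)X_{l-1}=O(h),\qquad1\le j\le N.$$

*Proof.* Let $\pi$ be uniformly distributed, and put $s_j:=\sum_{l\le j}(G_{\pi(l)}-G)$. Then $\mathbb E|s_j|^2\le cN$, and $s_j/(N-j)$ is a martingale for $j<N$ [19]. Apply Doob's inequality for $j\le\lceil N/2\rceil$, both to $\pi$ and to its reversal. Since $s_N=0$, this gives $\mathbb E\max_j|s_j|^2\le cN$. By Markov's inequality, $\max_j|s_j|\le\sqrt{cN/q}$ for all but a fraction $q$ of the orders. Summation by parts completes the proof. ∎

The solutions of $\zeta e^\zeta=e$ are the values $\mathrm W_j(e)$ of the branches of the Lambert function [20]. Those with $|\zeta|\le5$ are $\mathrm W_0(e)=1$ and $\mathrm W_{\pm1}(e)\approx-0.532\pm4.597\,\mathrm i$. Put

$$\rho_0:=1/|\mathrm W_1(e)|=0.216\ldots$$

**Theorem 3 (Fixed orders).** Let Assumption 1 hold with $R_{ij}=0$ for $i\ne j$, and fix $q\in(0,1)$ and $L\ge1$. For small $\varepsilon$, the following hold for all but a fraction $q$ of the orders $\pi$.

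(i) If $r=0$, then $|\rho_{\rm seq}^\pi-\rho_0|\le c\varepsilon$.

(ii) Let $r\ge1$ and $\|\Xi^\star-\Xi_0\|\le Lh$, where $\Xi_0$ has an eigenbasis of condition number at most $L$. Then, for each eigenvalue $\xi$ of $\Xi_0$, the derivative $\mathcal D\mathcal T_{\rm seq}^\pi(K^\star)$ has eigenvalues

$$\lambda_\pm=1\pm\frac{2\pi\mathrm i}{\xi\sqrt N}+O(1/N).\tag{25}$$

(iii) If $r\ge1$ and $\delta\le Lh$, then $\rho_{\rm seq}^\pi\ge1-c/N$.

*Proof.* We use the following form of Rouché's theorem. Let $\mathcal M$ and $\mathcal M_0$ be analytic matrix functions on a closed disc, with $\|\mathcal M-\mathcal M_0\|\le\mu$. Let $\mathcal Z$ be the set of zeros of $\det\mathcal M_0$, and suppose that $\|\mathcal M_0^{-1}\|\le c/\operatorname{dist}(\cdot,\mathcal Z)$. Along the segment from $\mathcal M_0$ to $\mathcal M$, all zeros of the determinant stay within $c\mu$ of $\mathcal Z$. By the argument principle, each component of the $2c\mu$-neighborhood of $\mathcal Z$ that lies inside the disc contains a zero of $\det\mathcal M$.

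(i) Here $\mathcal W_i=G_i/N$. By (20), (22), Lemma 6 and the Gronwall inequality,

$$\Psi_N=e^{(\zeta-1)\Theta}+O(\varepsilon),\qquad|\zeta|\le5.$$

The function $\mathcal M:=(I-\zeta\Psi_N)/(1-\zeta)$ is analytic, because $\Psi_N=I$ at $\zeta=1$. On the circle $|\zeta|=5$, and hence on the disc by the maximum principle, it is within $O(\varepsilon)$ of

$$\mathcal M_0=I-\Theta+\frac{1-\zeta e^{\zeta-1}}{1-\zeta}\,\Theta.$$

The scalar factor equals $2$ at $\zeta=1$. Its only zeros in the disc are the simple zeros $\mathrm W_{\pm1}(e)$. Thus $\det\mathcal M$ has zeros within $O(\varepsilon)$ of these two points and no others in the disc.

The value $\lambda=1$ is not an eigenvalue. Otherwise, by (23), it would be an eigenvalue of $\mathcal D\mathcal T_{\rm dec}(K^\star)=\mathcal D\mathcal T_{\rm CI}(K^\star)$, contrary to Theorem 2(ii). The claim now follows from Lemma 5.

(ii) By (21), the eigenvalues of $\Xi_0$ are bounded and bounded away from zero. Put $\zeta=1-h\omega$. Let $\omega$ range over a fixed disc that contains the points $\pm2\pi\mathrm i/\xi$ with a margin of one. The increments in (22) are then $O(1/N)$, and Lemma 6 and the Gronwall inequality give

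$$\Psi_j=\exp\Big(\frac jN\,\omega G^\flat\Big)+O(h),\qquad G^\flat:=\begin{bmatrix}0&0\\G_{21}&-\Xi_0\end{bmatrix}.$$

Sum the first block row of (22) and apply Lemma 6 again. This shows that the first block row of $(\Psi_N-I)/(1-\zeta)$ is

$$[G_{11},\,G_{12}]\int_0^1e^{s\omega G^\flat}ds+O(h).$$

Divide the first block row of $I-\zeta\Psi_N$ by $1-\zeta$, and substitute $v=\Xi_0^{-1}G_{21}u+y$. In the variables $(u,y)$, we obtain an analytic function $\mathcal M=\mathcal M_0+O(h)$ with

$$\mathcal M_0(\omega)=\begin{bmatrix}I-G_{11}-G_{12}\Xi_0^{-1}G_{21}&-G_{12}\int_0^1e^{-s\omega\Xi_0}ds\\[2pt]0&I-e^{-\omega\Xi_0}\end{bmatrix}.$$

The upper left block is $I+\Theta+O(\varepsilon)$ and has a bounded inverse. The set $\mathcal Z$ therefore consists of the points $2\pi\mathrm ij/\xi'$ with $j\in\mathbb Z$ and $\xi'\in\operatorname{spec}\Xi_0$. Diagonalizing $\Xi_0$ gives $\|\mathcal M_0^{-1}\|\le c/\operatorname{dist}(\omega,\mathcal Z)$ on the disc.

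Only boundedly many points of $\mathcal Z$ lie in the disc, so the relevant components have diameter $O(h)$. Hence $\det\mathcal M$ has zeros $\omega=\pm2\pi\mathrm i/\xi+O(h)$. Lemma 5 with $\lambda=(1-h\omega)^{-1}$ gives (25).

(iii) By (21), part (ii) applies with $\Xi_0=\Xi^\circ$ and a larger $L$. The eigenvalues of $\Xi^\circ$ are real, so $|\lambda_\pm|=1+O(1/N)$. ∎

**Remark 2 (Role of the noise).** Each player tries to cancel the noise injected by the others, and the combined reaction has a gain of order $\sqrt N$. Simultaneous updates overreact by this factor. Under a fixed order, the errors form an oscillating pattern along the list of players, which is almost reproduced in the next sweep. This is the mode (25). Random draws destroy the pattern, and the same large gain then stabilizes $z$, as (15) shows.

Theorems 2 and 3 answer Problem 2, the latter for zero cross weights.

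## VI. Initialization

The homotopy of [1, Alg. 2] returns the optimal gain of an auxiliary single-controller problem. That problem uses all inputs, has freely chosen weights, and has the drift matrix $A-sI$. The shift satisfies $0<s\le\beta$, where $\beta$ depends only on $A$, $C$ and a chosen margin. The next result covers this output once $M\ge\beta$.

Let $\hat\Sigma:=\langle H_iR_{ii}^{-1}H_i^\top\rangle$, and form $\hat\Lambda$ and $\hat S$ from it as in Section III-A.

**Proposition 2 (Admissible initial profiles).** Under Assumption 1, there is $L=L(n,M)$ such that, for small $\varepsilon$, the set $\mathcal K_L$ contains

(i) the profile $K_i=N^{-1/2}R_{ii}^{-1}(B_i-\hat\Lambda E_i)^\top$;

(ii) the optimal gain of the auxiliary problem for any shift $|s|\le M$, any state weight $Q_0$ with eigenvalues in $[M^{-1},M]$, and the input weight $\operatorname{blkdiag}(R_{ii})$.

*Proof.* By (A1) and (A2), $\hat\Sigma\otimes MI\succeq(M^{-2}-\delta)I$. Hence $\hat\Sigma$ and $\hat S$ are uniformly positive definite. The profile in (i) gives $C_{\rm cl}=C$ and $A_{\rm cl}=A-\hat S/h$, which proves (i).

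For this profile, $\sum_iK_i^\top K_i=\hat S$. A suitable multiple of $hI$ is therefore a supersolution of its auxiliary value equation. The optimal value matrix thus satisfies $0\prec P\preceq chI$.

For the optimal gain, put $\Pi:=V^\top PV$ and $X:=V^\top PC_{\rm cl}$. Then

$$K_i=B_i^\top P+E_i^\top X,\qquad X=V^\top PC+\Pi z,\qquad z=-N\big(\hat\Sigma_{BD}^\top P+\hat\Sigma_DX\big).$$

With $J:=(I+N\Pi\hat\Sigma_D)^{-1}$, it follows that

$$X=JV^\top PC-(I-J)\hat\Lambda^\top P.$$

The matrix $J$ is similar, through $\hat\Sigma_D^{1/2}$, to a symmetric contraction. Thus $X=O(h)$, $K_i=O(h)$ and $A_{\rm cl}=O(1/h)$.

The value equation implies

$$(A_{\rm cl}-sI)^\top P+P(A_{\rm cl}-sI)\preceq-M^{-1}I.$$

Testing this inequality on eigenvectors of $A_{\rm cl}$ gives $\operatorname{Re}\operatorname{spec}(A_{\rm cl})\le s-1/(ch)$. Testing it on an eigenvector for the smallest eigenvalue of $P$ gives $P\succeq(h/c)I$. Consequently $z=\Pi^{-1}(X-V^\top PC)=O(1)$, and $C_{\rm cl}$ is bounded. ∎

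This solves Problem 3. Together with Theorem 1, it gives a guarantee for the complete procedure that requires no prior knowledge of an equilibrium.

## VII. Examples

### A. Randomly Drawn Games

**Corollary 1 (Typical many-player games).** Fix $A$, $C$ and $V$, and let $R_{ij}=0$ for $i\ne j$. Draw the tuples $(B_i,D_i,R_{ii},Q_i)$ independently from a fixed law that satisfies (A1) and $D_i=VV^\top D_i$. Suppose that $Q_i$ is independent of $(B_i,D_i,R_{ii})$ and that $\mathbb E[H_iR_{ii}^{-1}H_i^\top]\succ0$. Let $\pi$ be the order $1,\dots,N$. As $N\to\infty$:

(i) With probability tending to one, an equilibrium exists, and Algorithm 1 converges to it from either profile of Proposition 2. For fixed $\alpha,p\in(0,1)$, the bound (17) holds with probability at least $1-p-o(1)$.

(ii) If $r\ge1$, then $\rho_{\rm dec}\to\infty$ and $\rho_{\rm CI}\to1$ in probability. For every $q\in(0,1)$ there is $c$ such that $\rho_{\rm seq}^\pi\ge1-c/N$ with probability at least $1-q$, for all large $N$.

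(iii) If $r=0$, then $\rho_{\rm dec}\to1$ and $\rho_{\rm seq}^\pi\to\rho_0$ in probability.

*Proof.* Take $\Sigma=\mathbb E[H_iR_{ii}^{-1}H_i^\top]$ and $Q=\mathbb E[Q_i]$, and enlarge $M$ accordingly. The tensor in (A2) is an average of bounded independent terms with mean $\Sigma\otimes Q$. Its deviation $\delta$ therefore satisfies $\mathbb P(\delta>Lh)\le c/L^2$ for all $L>0$. The players are exchangeable, so the spectral radius for the order $1,\dots,N$ has the same law as that for a uniformly drawn order. Now apply Theorems 1–3 and Proposition 2. ∎

Part (iii) quantifies, for this class, the advantage of sequential over simultaneous updates discussed in [1]. The limit $\rho_0$ depends neither on the plant, nor on the state dimension, nor on the law of the players.

### B. A Game in Which Almost Every Fixed Order Is Unstable

Let $n=r=2$, $V=I$, $m_i=3$ and $N$ even, and fix any $A$ and $C$. Take $R_{ii}=I$, $R_{ij}=0$ for $i\ne j$, and $B_i=[I_2,\ 0]$. The players are divided equally between the two types

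$$D_i=\begin{bmatrix}0&0&\sqrt2\\0&0&0\end{bmatrix},\quad Q_i=2\begin{bmatrix}1&\gamma\\\gamma&1\end{bmatrix}\qquad\text{and}\qquad D_i=\begin{bmatrix}0&0&0\\0&0&\sqrt2\end{bmatrix},\quad Q_i=2\begin{bmatrix}1&-\gamma\\-\gamma&1\end{bmatrix}.$$

For $0<\gamma\le1/2$, Assumption 1 holds with $\Sigma=I_4$, $Q=2I$, $\delta=2\gamma$ and a fixed $M$. Here $S=g^\circ=I$. Fix $\gamma$ so small that Theorem 1 applies for all large $N$.

We have $B_iB_i^\top=I$, $B_iD_i^\top=0$ and $\langle Q_i\rangle=Q$, so the first identity in (10) is exact. Lemma 1(ii) then gives $g^\star=Y(g^\star)+O(h)$. Since $g^\star$ is close to $I$ and $I+\Theta$ is invertible, it follows that $g^\star=I+O(h)$. Hence $P_i^\star/h=Q_i/2+O(h)$, and

$$\Xi^\star=\begin{bmatrix}1&\gamma\\-\gamma&1\end{bmatrix}+O(h).$$

The leading matrix is normal, with eigenvalues $1\pm\mathrm i\gamma$. In the proof of Theorem 3(ii), the parameter $q$ enters only the $O(h)$ terms. It thus restricts $N$ but not $\delta$. For every $q\in(0,1)$ and all large $N$, formula (25) therefore gives

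$$\rho_{\rm seq}^\pi\ge1+\frac{2\pi\gamma}{(1+\gamma^2)\sqrt N}-\frac cN>1$$

for all but a fraction $q$ of the orders.

The equilibrium is thus unstable under simultaneous PI and under a fraction of the $N!$ fixed orders that tends to one. Algorithm 1 converges to it with high probability, at the rate (17).

## VIII. Conclusion

Sequential PI with a random update order computes a stabilizing Nash equilibrium, with high probability, in a class of strongly coupled LQ stochastic games. The class is defined by many players, bounded data, full joint actuation, small correlation between inputs and state weights, and small cross weights. The number of sweeps does not grow with $N$, and admissible starting profiles can be constructed from the data. Control-dependent noise is what makes randomization important. It destabilizes simultaneous updates and, in the cases covered by Theorem 3, makes most fixed orders slow or unstable.

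The threshold $\varepsilon_0$ is obtained by compactness and has not been made explicit. Convergence and uniqueness are proved on the sets $\mathcal K_L$, not on all of $\mathcal K_{\rm MSS}$. Underactuated plants, strongly correlated populations, and orders that are reshuffled once per sweep are not covered.
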